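\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{\bf Balanced Classes and Sharp Interfaces in the Continuum Limit of Dynamical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A balance law is proved for the reaction-diffusion system that Milewski and Tabak propose as the continuum limit of dynamical clustering. In this system the diffusivity adapts so that diffusion has $\alpha<1$ times the size of the reaction. The setting is a closed manifold with a smooth positive density. If a solution converges to a partition into $K$ non-empty classes without loss of interface area, then the masses of adjacent classes have mean relative difference at most $1.06\sqrt{1-\alpha^2}/\alpha$, whatever the density and the dimension. The hypothesis on the area is automatic for two classes on the circle, started from a small generic perturbation of the uniform assignment. For two classes and $\alpha$ close to one, solutions that start from a thin travelling-wave layer with imbalance $O(\sqrt{1-\alpha})$ are followed for all time, in any dimension and with no convergence hypothesis. They converge to rigid assignments with $C^{1,\gamma}$ boundaries. Their final masses fill exactly an interval determined by the travelling waves, and are given to leading order by the final-size relation of the Kermack--McKendrick epidemic model.
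\end{abstract}

\section{Introduction}

A clustering procedure that favors small boundaries needs some device to keep one class from absorbing the others. Usually the device is written into an objective function, as a volume normalization or a fidelity term \cite{GT,BF}. The dynamical clustering of Milewski and Tabak \cite{MT} imposes no condition on the sizes of the classes. Its continuum limit evolves soft assignments $P_k(x,t)\ge0$, with $\sum_{k=1}^KP_k=1$, through
\begin{equation}\label{sys}
\frac{\partial P_k}{\partial t}=R_k+\nu D_k,\qquad \nu=\alpha\frac{\|R\|}{\|D\|},
\end{equation}
where
$$R_k=\tilde P_k-P_k,\qquad \tilde P_k=\frac{P_k^2/Z_k}{\sum_lP_l^2/Z_l},\qquad D_k=\frac1\rho\nabla\cdot(\rho\nabla P_k).$$
Here $\rho$ is the density of the data, $Z_k=\int P_k\,\rho\,dx$ is the mass of class $k$, and $\|\cdot\|$ is the norm of $L^2(\rho)$, with squares summed over classes.

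The system contains no small length. Yet in the simulations of \cite{MT}, with $\alpha$ near one, the solutions become discontinuous across smooth interfaces, and the classes tend to have similar masses. This article asks which partitions the system can produce. It finds that the two observations are linked: the rule for $\nu$ lets a single interface become sharp only when the masses on its two sides are nearly equal.

Throughout, $X$ is a closed connected Riemannian manifold of any dimension $d\ge1$, and $\rho$ is a smooth positive probability density. All volumes, areas and integrals over $X$ are weighted by $\rho$. We take $K\ge2$ and $0<\alpha<1$, and write
$$\beta=1-\alpha^2 .$$
A solution has a \emph{rigid limit} if $P_k(t)\to1_{\Omega_k}$ in $L^1$ as $t\to\infty$, with every $\Omega_k$ of positive mass. The limit is \emph{regular} if also $\int|\nabla P_k|\to\Per(\Omega_k)<\infty$ for every $k$. This excludes, for instance, several interfaces collapsing onto one.

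For two classes, with $P=P_1$ and $Z=Z_1$, the reaction is the bistable function
$$f(P,Z)=F(P,Z)-P,\qquad F(p,Z)=\frac{(1-Z)p^2}{(1-Z)p^2+Z(1-p)^2}.$$
Let $U=U_Z$ be its travelling wave. It increases from $0$ to $1$ and solves $U''-sU'+f(U,Z)=0$, with $U(0)=\half$ and speed $s=s(Z)$. Set
$$\sigma_0=\int_{\mathbb R}(U_{1/2}')^2,\qquad J_0=\int_{\mathbb R}(U_{1/2}'')^2,\qquad \kappa=\frac{2\sqrt{\sigma_0J_0}}{4-\pi}\approx0.26 .$$

\begin{theorem}[Balance law]\label{balance}
Suppose that a solution of (\ref{sys}) has a regular rigid limit. Let $Z_k$ be the final masses and $A_{jk}$ the area of the interface between classes $j$ and $k$. Then
\begin{equation}\label{law}
\sum_{j<k}A_{jk}\,\frac{|Z_j-Z_k|}{Z_j+Z_k}\ \le\ \frac{\pi}{2\sqrt3\,(4-\pi)}\,\frac{\sqrt\beta}{\alpha}\,\sum_{j<k}A_{jk}.
\end{equation}
If $K=2$ and $\alpha\ge0.9$, then also, with an absolute constant $C$,
\begin{equation}\label{law2}
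|Z_1-\half|\le\kappa\sqrt\beta\,(1+C\beta^{1/4}).
\end{equation}
\end{theorem}

The constants depend neither on the density, nor on the dimension, nor on the initial data. For two classes and the default value $\alpha=0.95$ of \cite{MT}, (\ref{law}) confines both masses to $[0.32,0.68]$. On the circle, the algorithm's own initialization makes the regularity hypothesis unnecessary.

\begin{corollary}\label{circle}
Let $X=S^1$, $K=2$ and $P(0)=\half+\delta u_0$, where $u_0$ is smooth and not orthogonal to the first non-constant eigenspace of the diffusion operator. If $0<\delta<\delta_0(u_0,\rho,\alpha)$ and the solution has a rigid limit, then this limit is regular, so Theorem \ref{balance} applies.
\end{corollary}

Thus, at $\alpha=0.95$, such a solution cannot converge to two clusters holding $70\%$ and $30\%$ of the mass, however low the density between them. For such masses, the recovery of well separated clusters reported in \cite{MT} is not the long-time behavior of the continuous system.

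The second theorem shows that sharp interfaces do form, and finds the exact range of masses for which they do. For $\alpha$ near one, let $z_\alpha$ be the small positive root of
\begin{equation}\label{window}
\|U_Z''\|_{L^2(\mathbb R)}=\alpha\,\|f(U_Z,Z)\|_{L^2(\mathbb R)},\qquad Z=\half+z_\alpha .
\end{equation}
We will see that $z_\alpha=\kappa\sqrt\beta\,(1+O(\beta))$.

Call a set $\Omega$ \emph{$M$-smooth} if its signed distance $r$, positive inside, is smooth on $\{|r|<6/M\}$, with derivatives of orders one to four bounded there by $M$. Let $\bar r=\chi(Mr)/M$, where $\chi$ is a fixed smooth, odd, non-decreasing function, equal to the identity on $[0,4]$ and constant on $[5,\infty)$. If $\Omega$ has mass $Z_0$, a \emph{layer of width $\epsilon$} around $\Omega$ is a smooth function $0<P<1$ with
$$\epsilon^j\left|\nabla^j\big(P-U_{Z_0}(\bar r/\epsilon)\big)\right|<\epsilon^2,\qquad j=0,1,2 .$$
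Layers form an open set of initial data.

\begin{theorem}[Sharp interfaces]\label{freeze}
Let $K=2$ and $M\ge1$. There are $\alpha_0<1$ and $C$, depending only on $X$, $\rho$ and $M$, with the following property. Let $\alpha_0<\alpha<1$, and let $P(0)$ be a layer of width $\epsilon\le M\beta$ around an $M$-smooth set $\Omega$ with $|Z_0-\half|\le M\sqrt\beta$. Then:
\begin{enumerate}
\item The solution has a regular rigid limit $1_{\Omega_\infty}$, approached exponentially fast in $L^1$. The boundary $\partial\Omega_\infty$ is a $C^{1,\gamma}$ hypersurface for some $\gamma>0$.
\item The final mass satisfies $|Z_\infty-\half|<z_\alpha$. Conversely, if $M$ is large enough in terms of $X$ and $\rho$, every number in this interval is the final mass of such a solution.
\item Set $S_0=(Z_0-\half)^2/z_\alpha^2$ and $I_0=(4-\pi)\Per(\Omega)\,\epsilon/(J_0\beta)$, and let $v_*$ be the positive root of $v=I_0+S_0(1-e^{-v})$. Then
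$$\left|Z_\infty-\half-e^{-v_*/2}\,(Z_0-\half)\right|\le C\beta .$$
\end{enumerate}
\end{theorem}

In particular the constant $\kappa$ in (\ref{law2}) is optimal, on every manifold and for every density. The equation for $v_*$ is the final-size relation of Kermack and McKendrick \cite{KM}. The squared imbalance plays the part of the susceptible population, and the width of the interface that of the infected one. If the imbalance is well above $z_\alpha$, even an arbitrarily thin layer first widens, then moves until the imbalance is below $z_\alpha$, and only then becomes sharp.

The convergence analysis in \cite{MT} concerns the reaction alone, for which every rigid assignment without empty classes is stable. The closest rigorous work is on singular limits of bistable equations \cite{Chen}, including equations in which a global mass controls the speed of the front \cite{CHL,GLM}. There the width of the interface is a prescribed small parameter, while here it is an unknown, determined through second derivatives of the solution.

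Several tools are borrowed. The regularity hypothesis is the analogue of the one used for curvature flows in \cite{LS,LaS}. Testing the equation with a normal vector field follows \cite{LM}, and comparing the gradient with that of the one-dimensional profile follows \cite{Modica,FLS}. The barriers are modelled on those of \cite{FM}, and the contraction in Section \ref{smooth} is the one in the proof of Harris' theorem by Hairer and Mattingly \cite{HM}.

\section{Properties of the limiting system}

This section collects the facts used in both theorems. We write $\dv Y=\rho^{-1}\nabla\cdot(\rho Y)$, $\Delta=\dv\nabla$ and $Yu=Y\cdot\nabla u$. On functions of $(p,Z)$, a prime denotes $\partial_p$.

\subsection{Global solutions}

All solutions in this article are those of the following lemma.

\begin{lemma}
Smooth, non-constant initial data with $P_k>0$ and $\sum_kP_k=1$ give rise to a unique smooth solution for all $t\ge0$. It keeps these properties and depends continuously on the data.
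\end{lemma}

\begin{proof}
For positive $P$, each of $R$ and $D$ vanishes identically only when $P$ is constant. In the time $\vartheta=\int\nu\,dt$, the system reads
\begin{equation}\label{semi}
\partial_\vartheta P=\Delta P+\frac{\|D\|}{\alpha\|R\|}R .
\end{equation}
The last term is locally Lipschitz in $H^n$, $n>2+d/2$, near positive non-constant states. This gives local well-posedness, and $\sum_kP_k=1$ is preserved.

Consider a bounded interval of $t$. The maximum principle gives $P_k\ge e^{-t}\min P_k(0)$. Moser's inequality then gives $\|R\|_{H^n}\le C(1+\|P\|_{H^n})$, so all Sobolev norms stay bounded by Duhamel's formula. Since $R$ vanishes at $P=Z$, we have $\|\partial_tP\|\le2\|R\|\le C\|P-Z\|$, so $\|P-Z\|$ stays bounded below. The orbit therefore remains in a compact set of positive non-constant states. On this set $\nu$ is bounded above and below, so the solution continues.
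\end{proof}

\subsection{Travelling waves}

The force on an interface is $a(Z)=\int_0^1f(p,Z)\,dp$. With $u=1-2Z$, integration gives
\begin{align*}
2a&=u+(1-u^2)\operatorname{artanh}u-\frac\pi2u\sqrt{1-u^2}\\
&=\Big(2-\frac\pi2\Big)u+\sum_{n\ge1}\left[\frac\pi2\binom{2n}{n}4^{-n}-\frac2{2n+1}\right]\frac{u^{2n+1}}{2n-1}.
\end{align*}
The brackets are positive, because $(2n+1)\binom{2n}n4^{-n}$ increases from $\frac32$. Hence
\begin{equation}\label{force}
|a(Z)|\ge(1-\tfrac\pi4)\,|1-2Z| .
\end{equation}

A bistable equation has a unique monotone wave, up to translation \cite{FM}. For $Z$ near $\half$ write $U'=h(U,Z)$, so that
\begin{equation}\label{hodo}
f=h\,(s-h'),\qquad h(0)=h(1)=0,\qquad h'(0)>0>h'(1),
\end{equation}
and $h>0$ on $(0,1)$. The graph of $h$ connects two saddles in the phase plane, and the connection splits transversally as $s$ varies. So $s$ and $h$ are smooth in $(p,Z)$, up to $p=0$ and $p=1$.

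Let $\sigma=\int_0^1h\,dp$ and $J=\int_0^1hh'^2dp$. These are even functions of $Z-\half$, equal to $\sigma_0$ and $J_0$ at $Z=\half$, and $s\sigma=a$. Define
$$m(Z)=\alpha^2\|f(U,Z)\|_{L^2(\mathbb R)}^2-\|U''\|_{L^2(\mathbb R)}^2=\int_0^1h\left[\alpha^2(s-h')^2-h'^2\right]dp=\frac{\alpha^2a^2}{\sigma}-\beta J .$$
The function $a^2/(\sigma J)$ is smooth and even in $Z-\half$, with leading term $(Z-\half)^2/\kappa^2$. It follows that $z_\alpha=\kappa\sqrt\beta\,(1+O(\beta))$ and that, for bounded $y$,
\begin{equation}\label{mform}
m(\half+yz_\alpha)=\beta J_0\,(y^2-1)(1+O(\beta)).
\end{equation}

\begin{lemma}\label{logconc}
For $Z$ near $\half$, the function $V=h'^2-hh''$ is positive on $[0,1]$.
\end{lemma}

\begin{proof}
By continuity and symmetry it suffices to take $Z=\half$ and $p\ge\half$. Then $h^2=2\int_p^1f$ and $V=2f^2/h^2+f'$. Thus $V=1$ at $p=\half$ and at $p=1$, and $V>0$ at the points in between where $f'\ge0$. With $u=2p-1$, the function $2f=u(1-u)(1+u)/(1+u^2)$ is log-concave on $0<u<1$. Where $f'<0$, this gives $\int_p^1f<f^2/|f'|$, that is, $V>0$.
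\end{proof}

\subsection{Times of sharpening}

The rule for $\nu$ gives the identity
\begin{equation}\label{key}
\nu\,\frac{d}{dt}\|\nabla P\|^2=\|R\|^2-\|\nu D\|^2-\|\partial_tP\|^2=\beta\|R\|^2-\|\partial_tP\|^2 .
\end{equation}
So a solution can steepen only while it moves slowly. This is the source of the balance law.

\begin{lemma}\label{times}
If a solution has a rigid limit, there are times $t_n\to\infty$ at which
\begin{equation}\label{slow}
\|\partial_tP\|\le\sqrt\beta\,\|R\|,\qquad \alpha\|R\|\,\|D\|=\nu\|D\|^2\le\sum_k\int\nabla R_k\cdot\nabla P_k .
\end{equation}
Moreover $\nu\to0$, $\nu\|\nabla P\|^2\to0$, $\|\nabla^2P\|\le(1+o(1))\|D\|$, and
\begin{equation}\label{hardy}
\sum_k\int\frac{|\nabla P_k|^4}{P_k(1-P_k)}\le\Big(\frac98+o(1)\Big)\|D\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The limit is not in $H^1$, so $\|\nabla P\|\to\infty$. Hence $\frac d{dt}\|\nabla P\|^2\ge0$ along some sequence $t_n\to\infty$, and each inequality in (\ref{slow}) restates this.

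Since $\|\nabla P\|^2\le\|D\|$, we have $\|\nabla P\|=o(\|D\|)$ and $\nu\|\nabla P\|^2\le\|R\|\to0$. Bochner's formula gives $\|\nabla^2P\|^2\le\|D\|^2+C\|\nabla P\|^2$.

Finally, let $u=P_k$ and $b(u)=(2u-1)/(u(1-u))$, so that $b'-b^2=2/(u(1-u))$. Integrating $\dv(b(u)|\nabla u|^2\nabla u)$ gives
$$\int b'|\nabla u|^4\le\int|b||\nabla u|^2\left(|\Delta u|+2|\nabla^2u|\right)\le\int b^2|\nabla u|^4+\frac14\left(\|\Delta u\|+2\|\nabla^2u\|\right)^2 ,$$
and (\ref{hardy}) follows by summing over $k$.
\end{proof}

\section{The balance of the classes}

This section proves Theorem \ref{balance} and Corollary \ref{circle}. Unequal masses force an interface to move, and (\ref{slow}) limits how fast it can do so.

\subsection{Any number of classes}

We work at the times $t_n$. Let $\partial^*\Omega_j$ be the reduced boundary of $\Omega_j$, with inner normal $n_j$. Up to null sets, the interfaces $\Sigma_{jk}=\partial^*\Omega_j\cap\partial^*\Omega_k$ are disjoint and cover these boundaries \cite{AFP}. Given $\delta>0$, Lusin's theorem provides disjoint open sets $O_{jk}=O_{kj}$ and smooth fields $\xi_{jk}=-\xi_{kj}$ supported in them, with
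$$|\xi_{jk}|\le1,\qquad\int_{\partial^*\Omega_j}|\xi_{jk}\cdot n_j-1_{\Sigma_{jk}}|\le\delta .$$
Here and in the next subsection, $o(1)$ refers to letting first $n\to\infty$ and then $\delta\to0$. Put $Z_{jk}=Z_j/(Z_j+Z_k)$, using the final masses, and $\mathcal A=\sum_{j\ne k}A_{jk}$.

\medskip\noindent\emph{Step 1: each interface involves two classes.} Since the limit is regular,
\begin{equation}\label{deficit}
\int\Big(|\nabla P_j|-\sum_{k\ne j}\xi_{jk}P_j\Big)=o(1),
\end{equation}
with a non-negative integrand. For continuous $\varphi$, integrate by parts using a primitive of $\varphi$. Together with (\ref{deficit}), this gives
\begin{equation}\label{levels}
\int_{O_{jk}}\varphi(P_j)|\nabla P_j|=\int\varphi(P_j)\,\xi_{jk}P_j+o(1)=A_{jk}\int_0^1\varphi+o(1).
\end{equation}
By (\ref{deficit}), the integral of $|\nabla P_j|$ outside $\bigcup_kO_{jk}$ is $o(1)$. In particular $\int_{O_{jk}}|\nabla P_l|=o(1)$ for $l\ne j,k$. For such $l$, also
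$$\int_{O_{jk}}P_l|\nabla P_j|=-\int P_j\,\xi_{jk}P_l-\int P_jP_l\dv\xi_{jk}+o(1)=o(1).$$
Now $\tilde P_j$ is a smooth function of $P$ and of the masses. At the final masses it equals $F(P_j,Z_{jk})$ on the edge $P_j+P_k=1$ of the simplex. Let $b_j=F'(P_j,Z_{jk})$ on $O_{jk}$, and $b_j=0$ outside these sets. The last three estimates give
$$\nabla\tilde P_j=b_j\nabla P_j+E_j,\qquad|E_j|\le C|\nabla P|,\qquad\int|E_j|=o(1).$$

\medskip\noindent\emph{Step 2: an upper bound.} Since $p(1-p)F'=2F(1-F)$, for every $Z$ we have
$$\int_0^1F'^{3/2}\sqrt{p(1-p)}\,dp=\int_0^1\sqrt{2F(1-F)}\,dF=\frac{\sqrt2\,\pi}8 .$$
H\"older's inequality gives
$$\sum_j\int b_j|\nabla P_j|^2\le\left(\sum_j\int\frac{|\nabla P_j|^4}{P_j(1-P_j)}\right)^{\frac13}\left(\sum_j\int b_j^{3/2}\sqrt{P_j(1-P_j)}\,|\nabla P_j|\right)^{\frac23},$$
and also $\int|E_j||\nabla P|\le C(\int|E_j|)^{2/3}(\int|\nabla P|^4)^{1/3}$. By (\ref{hardy}) and (\ref{levels}),
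$$\sum_j\int\nabla\tilde P_j\cdot\nabla P_j\le\Lambda,\qquad\hbox{where}\quad\Lambda^{3/2}=\Big(\frac{3\pi}{16}\mathcal A+o(1)\Big)\|D\| .$$
Then (\ref{slow}) gives $\alpha\|R\|\|D\|\le\Lambda-\|\nabla P\|^2$. Multiply by $\|\nabla P\|$ and use $x(\Lambda-x^2)\le\frac2{3\sqrt3}\Lambda^{3/2}$ for $x\ge0$:
\begin{equation}\label{upper}
\alpha\,\|R\|\,\|\nabla P\|\le\frac{\pi}{8\sqrt3}\,\mathcal A+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound.} Let $Y_j=\sum_k\operatorname{sign}(a(Z_{jk}))\,\xi_{jk}$, so $|Y_j|\le1$. Multiply the equation for $P_j$ by $Y_jP_j$ and integrate. After an integration by parts, the diffusive term is at most $C_\delta\,\nu\|\nabla P\|^2\to0$. By Step 1, the reactive term is $\sum_kA_{jk}|a(Z_{jk})|+o(1)$. Summing over $j$ and using (\ref{slow}),
\begin{equation}\label{lower}
\sum_{j\ne k}A_{jk}\,|a(Z_{jk})|\le\sqrt\beta\,\|R\|\,\|\nabla P\|+o(1).
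\end{equation}
Together, (\ref{force}), (\ref{upper}) and (\ref{lower}) prove (\ref{law}). \qed

\subsection{The optimal constant for two classes}

We now prove (\ref{law2}). Write $P=P_1$, $\xi=\xi_{12}$, $h_0=h(\cdot,\half)$, $\varepsilon=\sqrt\nu$, and
$$q=\varepsilon|\nabla P|,\qquad g=\varepsilon\,\xi P,\qquad\av u=\frac1{\varepsilon A_{12}}\int u .$$
The constants $C$ in this subsection are absolute. By (\ref{law}), $|Z-\half|\le\min(C\sqrt\beta,0.26)$ for large $t$.

Regularity gives $\av q\to1$. By (\ref{slow}), H\"older's inequality and (\ref{hardy}),
\begin{equation}\label{fq}
\alpha^2\av{f^2}\le\av{f'q^2}\le C\av{q^4}^{1/3}\le C\av{f^2}^{1/3},
\end{equation}
so $\av{f^2}$, $\av{q^2}$ and $\av{q^4}$ are at most $C$. By (\ref{deficit}) and interpolation, $\av{q-g}$ and $\av{(q-g)^2}$ are $o(1)$.

The bound on $\nabla^2P$ in Lemma \ref{times} gives $\av{(\varepsilon\xi g)^2}\le\alpha^2\av{f^2}+o(1)$. Integration by parts and (\ref{fq}) give
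$$\av{f\,\varepsilon\xi g}=-\av{f'g^2}+o(1)\le-\alpha^2\av{f^2}+o(1).$$
Therefore $\av{(f+\varepsilon\xi g)^2}\le C\beta+o(1)$.

The function $H=g^2-h_0(P)^2$ satisfies $\varepsilon\xi H=2g\,(\varepsilon\xi g+f(P,\half))$, and $\int|H|\to0$. Integrating $|H|\,\xi P$ by parts,
$$\av{|H|\,g}\le\av{|\varepsilon\xi H|}+o(1)\le C\sqrt\beta+o(1).$$
Replacing $g$ by $q$ on the left, also within $H$, costs $o(1)$. Since $(q-h_0)^2\le|q^2-h_0^2|$, we obtain $\av{|q-h_0|\,q}\le C\beta^{1/4}+o(1)$. Now use (\ref{levels}), (\ref{fq}) and $\int_0^1f'(p,\half)h_0\,dp=J_0$:
$$\av{q^2}\le\sigma_0+C\beta^{1/4}+o(1),\qquad\alpha^2\av{f^2}\le J_0+C\beta^{1/4}+o(1).$$
Inequality (\ref{lower}) says that $a(Z_1)^2\le\beta\av{f^2}\av{q^2}+o(1)$. With (\ref{force}), this proves (\ref{law2}). \qed

\subsection{Non-informative initial data on the circle}

\begin{proof}[Proof of Corollary \ref{circle}]
Let $u=(P-Z)/\delta$. Since $f(Z,Z)=0$ and $f'(Z,Z)=1$, as $\delta\to0$ equation (\ref{semi}) is a regular perturbation of
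$$\partial_\vartheta u=\Delta u+\frac{\|\Delta u\|}{\alpha\|u\|}u .$$
The solution of this equation is a positive multiple of $e^{\vartheta\Delta}u(0)$. After normalization it converges in $C^2$ to a first non-constant eigenfunction $\phi$. By periodic Sturm--Liouville theory, $\phi$ has exactly two zeros. Between them $\rho\phi_x$ is strictly monotone, so $\phi_x$ has exactly two zeros, both simple. For small $\delta$, the same is true of $P_x$ at some finite time.

The function $P_x$ solves a linear parabolic equation on the circle, so its number of zeros cannot increase \cite{Ang}. From then on, the unweighted variation of $P$ is at most $2$. A non-trivial indicator function has variation at least $2$. Hence the unweighted variations converge to that of the limit. The measures $|P_x|\,dx$ then converge weakly to the variation measure of the limit, and the weighted variations converge too.
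\end{proof}

\section{Evolution of a thin layer}

This section reduces the evolution of a layer to two ordinary differential equations, with errors that are controlled uniformly in time. We assume the hypotheses of Theorem \ref{freeze} and put $A_0=\Per(\Omega)$. This is bounded above and below in terms of $X$, $\rho$ and $M$. The functions $f$, $h$, $V$ are evaluated at $(P,Z(t))$, and $s$, $\sigma$, $J$, $m$ at $Z(t)$.

\subsection{The width and the defects}

Fix smooth vector fields $E_i$ with $\sum_iE_i\otimes E_i=\mathrm{Id}$. Let $\phi(r)$ be a smooth angle in $[0,\frac\pi2]$, equal to $0$ for $|r|\le3/M$ and to $\frac\pi2$ for $|r|\ge4/M$. The fields
$$\xi=\cos\phi\,\nabla r,\qquad Y_i=E_i-(1-\sin\phi)(E_ir)\nabla r$$
satisfy $\xi\otimes\xi+\sum_iY_i\otimes Y_i=\mathrm{Id}$. Define an area $A(t)$, a width $\ell(t)$ and an average by
$$\sigma A=\int h\,\xi P,\qquad\sigma A\ell=\int h^2,\qquad\av u=\frac1{A\ell}\int u .$$
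With $g=\ell\,\xi P$, the departure of $P$ from a travelling wave is measured by
$$\zeta=g-h,\qquad\tau_i=\ell\,Y_iP,\qquad\theta=\frac\nu{\ell^2}-1 .$$
The choice of $\ell$ makes $\av{h\zeta}=0$.

Let $\|u\|_*=\|u\|_\infty+\ell^{-1}\|u\|_{L^1}$, and write $O_*$ for bounds in this norm. Finally set
$$N(t)=\sup_{[0,t]}\Big(\|\zeta\|_*+\|\ell\nabla\zeta\|_*+\|\tau\|_*+\|\ell\nabla\tau\|_*+|\theta|+|\dot\ell/\ell|+\ell\Big),$$
$$\mu(t)=\sup_{[0,t]}\big(|m|+\ell\big).$$

\subsection{The reduced equations}

\begin{lemma}\label{main}
Fix $L$, and let $\beta$ be small in terms of $X,\rho,M,L$. As long as
\begin{equation}\label{range}
|Z-\half|\le L\sqrt\beta,\qquad\ell\le L\beta,\qquad\int_0^t\ell\le L,
\end{equation}
we have $N\le C\mu\le C\beta$, $A=A_0+O(\sqrt\beta)$, and
\begin{equation}\label{ode}
\sigma\,\frac{\dot\ell}\ell=m+O(\sqrt\beta\,\mu),\qquad\dot Z=A\ell\,\big(s+O(\mu)\big).
\end{equation}
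The constants depend only on $X,\rho,M,L$.
\end{lemma}

\begin{proof}
By (\ref{mform}), $\mu\le C\beta$. We assume that $N\le\sqrt\beta$ on a time interval and prove that $N\le C\mu$ there. Step 6 shows that $N(0)\le C\beta$, so the lemma follows by continuity.

We use the standard bound $\|\nabla e^{\vartheta\Delta}u\|_{L^p}\le C\min(\vartheta^{-1/2}\|u\|_{L^p},\|\nabla u\|_{L^p})$ for $\vartheta\le1$ and $p=1,\infty$. On unit time intervals, $\ell$ is constant up to a factor $2$ and $\nu$ is comparable to $\ell^2$. Duhamel's formula therefore gives
\begin{equation}\label{smoothing}
\|\ell\nabla u(t)\|_\bullet\le C\|\ell\nabla u(0)\|_\bullet+C\sup_{[0,t]}\big(\|u\|_\bullet+\|(\partial_t-\nu\Delta)u\|_\bullet\big),
\end{equation}
where $\bullet$ is either $\infty$ or $*$.

At $t=0$, the exponential tails of $U$ give $Z=Z_0+O(\epsilon)$. They also show that $\epsilon\,\xi P-h$, and $\epsilon$ times its gradient, are $O(\epsilon)$ in $L^\infty$ and $O(\epsilon^2)$ in $L^1$. Hence, initially,
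\begin{equation}\label{init}
\ell=\epsilon(1+O(\epsilon)),\qquad\|\zeta\|_*+\|\ell\nabla\zeta\|_*+\|Y_iP\|_\infty+\|\ell\nabla\tau\|_*\le C\epsilon,\qquad\xi P\ge-\epsilon .
\end{equation}

\medskip\noindent\emph{Step 1: first consequences.} We have $\ell^{-1}\int h=-\int P\dv\xi-\ell^{-1}\int\zeta\le C$. Also $\ell\nabla P=g\xi+\sum_i\tau_iY_i$ and $\nabla g=h'\nabla P+\nabla\zeta$. So
\begin{equation}\label{basic}
\|h\|_*+\|\ell\nabla P\|_*+\|\ell^2\nabla^2P\|_*\le C .
\end{equation}
Let $Bu=\ell\,\xi u+h'u$. Taking the divergence of $\ell\nabla P$,
\begin{equation}\label{lap}
\ell^2\Delta P=hh'+B\zeta+O_*(\ell+\|\ell\nabla\tau\|_*).
\end{equation}
By (\ref{hodo}),
$$\partial_tP=sh+\omega,\qquad\hbox{where}\quad\omega=\nu\Delta P-hh'=O_*(N).$$
Therefore $\|\partial_tP\|_*\le C\sqrt\beta$, $|\dot Z|\le C\sqrt\beta\,\ell$ and $\|P-1_\Omega\|_{L^1}\le C\sqrt\beta$.

Let $\varphi$ be continuous on $[0,1]$, and $\Phi(p)=\int_0^p\varphi$. Then $\int\varphi(P)\,\xi P=-\int\Phi(P)\dv\xi$ and $|\Phi(P)-\Phi(1)P|\le Ch\sup|\varphi|$. The choice $\varphi=h$ gives
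$$A=\int\xi P+O(\ell)=A_0+O(\sqrt\beta),\qquad|\dot A|\le C\sqrt\beta\,\ell .$$
For general $\varphi$, we then obtain
\begin{equation}\label{average}
\av{\varphi(P)\,h}=\int_0^1\varphi+O\big((\|\zeta\|_*+\ell)\sup|\varphi|\big).
\end{equation}

\medskip\noindent\emph{Step 2: the core and the bulk.} Fix $\eta>0$ such that $f'\le-\half$ when $P\notin[\eta,1-\eta]$, and call $\{\eta\le P\le1-\eta\}$ the core. We have $g\ge c>0$ on the core and $g\ge-N$ everywhere. On the core, $P$ is constant along the flow of $-(\partial_tP/\xi P)\,\xi$, whose speed is at most $C\sqrt\beta\,\ell$. So the core stays in $\{|r|\le C\sqrt\beta\}$.

Let $\cL=\partial_t-\nu\Delta-f'$. For any fixed smooth field $Y$, (\ref{basic}) gives
\begin{equation}\label{comm}
\cL(YP)=\nu[Y,\Delta]P=O_*(1).
\end{equation}
If $Y$ is supported in $\{|r|\ge1/M\}$, where $f'\le-\half$, the maximum principle gives $|YP|\le C$. Then (\ref{smoothing}) gives $\ell|\nabla YP|\le C$. Hence
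\begin{equation}\label{bulk}
\nu|\nabla^2P|\le C\ell\qquad\hbox{on }\{|r|\ge2/M\}.
\end{equation}

\medskip\noindent\emph{Step 3: a positive solution of the linearized equation.} Let $\Psi>0$ solve $\cL\Psi=0$, with $\Psi(0)=\xi P(0)+C_0$. Put $k(t)=\exp(C_1\int_0^t\ell)$. By (\ref{comm}),
$$\pm k^{\mp1}\,\cL\big[k^{\pm1}(\xi P\pm C_0)\big]=O(1)-C_0f'+C_1(g\pm C_0\ell).$$
Choose $C_0$ large, then $C_1$ large, then $\beta$ small. The right-hand side is then positive: off the core because of $-C_0f'$, and on the core because of $C_1g$. By comparison,
\begin{equation}\label{Psi}
k^{-1}(\xi P-C_0)\le\Psi\le k\,(\xi P+C_0).
\end{equation}
Since $k\le C$, we have $\|\ell\Psi\|_*\le C$, and $\ell\Psi\ge c$ on the core.

Let $G(t,t')$ be the positivity preserving propagator of $\cL$. For large $C$, the function $e^{-(t-t')/2}+C\Psi\int_{t'}^t\ell(t'')e^{-(t''-t')/2}dt''$ is a supersolution. Therefore
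\begin{equation}\label{prop}
G(t,t')1\le e^{-(t-t')/2}+C\ell(t')\Psi(t).
\end{equation}

\medskip\noindent\emph{Step 4: tangential derivatives.} Put $\bar\ell=\sup_{[0,t]}\ell$ and $T(t)=\sup_{[0,t]}(\|\tau\|_\infty+\ell)$. By (\ref{comm}),
$$(\partial_t-\nu\Delta)\tau_i=(f'+\dot\ell/\ell)\,\tau_i+O_*(\ell),$$
so (\ref{smoothing}) gives $\|\ell\nabla\tau\|_\infty\le CT$.

Up to first-order terms, $\Delta=\xi^2+\sum_jY_j^2$. On $\{|r|\le3/M\}$ the fields $[Y_i,\xi]$ and $[Y_i,Y_j]$ annihilate $r$, so they are combinations of the $Y_j$. There we thus have
$$|[Y_i,\Delta]P|\le C|\nabla P|+C\sum_j|\nabla Y_jP| .$$
Together with (\ref{bulk}), this improves (\ref{comm}) to $|\cL(Y_iP)|\le CT$ on all of $X$. By Duhamel's formula, (\ref{init}) and (\ref{prop}),
$$|Y_iP|\le CT+C\Psi\Big(\epsilon^2+\int_0^t\ell\,T\Big).$$
Multiplying by $\ell$ gives $T\le C\bar\ell+C\bar\ell\,T+C\int_0^t\ell T$. Gronwall's lemma and (\ref{range}) give $T\le C\bar\ell$. Using (\ref{smoothing}) once more,
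\begin{equation}\label{tang}
|Y_iP|\le C\bar\ell\,(1+\Psi),\qquad\|\tau\|_*+\|\ell\nabla\tau\|_*\le C\bar\ell\le C\mu .
\end{equation}

\medskip\noindent\emph{Step 5: the width and the profile.} The rule for $\nu$ says that $\av{(hh'+\omega)^2}=\alpha^2\av{f^2}$. Apply (\ref{average}) with $\varphi=h[\alpha^2(s-h')^2-h'^2]$, which is $O(\sqrt\beta)$:
\begin{equation}\label{rule}
2\av{hh'\omega}=\av{\alpha^2f^2-h^2h'^2}-\av{\omega^2}=m+O(\sqrt\beta\,N).
\end{equation}
By (\ref{average}), also $\av{h^2h'}=O(N)$. Differentiating $\sigma A\ell=\int h^2$ therefore gives
\begin{equation}\label{width}
\sigma\,\dot\ell/\ell=2\av{hh'(sh+\omega)}+O(\sqrt\beta\,\ell)=m+O(\sqrt\beta\,N).
\end{equation}
Similarly, $\dot Z=A\ell\av{(s-h')h}=A\ell\,(s+O(N))$. These are the equations (\ref{ode}), once we know that $N\le C\mu$.

Put $\cE=\mu+\sqrt\beta\,N$, so that $N^2$ and $\dot\ell/\ell$ are $O(\cE)$. From (\ref{hodo}), $h'f=f'h+h^2h''$ and $f'+2hh''=sh'-V$. We have
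\begin{align*}
(\partial_t-\nu\Delta)g&=(f'+\dot\ell/\ell)\,g+O_*(\ell),\\
(\partial_t-\nu\Delta)h&=h'f-(1+\theta)h''(g^2+|\tau|^2)+\dot Z\,\partial_Zh ,
\end{align*}
and $|\partial_Zh|\le Ch$. Subtracting,
\begin{equation}\label{zeta}
(\partial_t-\nu\Delta+V)\zeta=\theta\,h^2h''+O_*(\cE).
\end{equation}
By Lemma \ref{logconc}, $V\ge c>0$. It remains to show that the feedback through $\theta$ does not undo this damping.

Two integrations by parts give, for any $u$,
\begin{equation}\label{parts}
\av{(Bu)^2}=\av{(\ell\xi u)^2+(V+O(N))u^2},\qquad\av{hh'B\zeta}=-\av{h^2h''\zeta}+O(N^2).
\end{equation}
Take $u=\zeta+\theta h/2$. Since $Bh=2hh'+h'\zeta$, (\ref{lap}) and (\ref{tang}) give
$$Bu=B\zeta+\theta hh'+O_*(N^2)=\omega+O_*(\cE).$$
So (\ref{rule}) becomes $\av{hh'Bu}=O(\cE)$. Multiplying (\ref{zeta}) by $\zeta$ and using (\ref{parts}),
$$\frac12\frac d{dt}\av{\zeta^2}\le-\av{B\zeta\,(B\zeta+\theta hh')}+CN\cE\le-\av{(Bu)^2}+CN\cE .$$
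Moreover $\av{(Bu)^2}\ge c\av{u^2}\ge c\av{\zeta^2}$, because $\av{h\zeta}=0$. As $N\cE$ is non-decreasing, (\ref{init}) gives $\av{\zeta^2}\le CN\cE$.

The relation $\av{hh'Bu}=O(\cE)$ also reads $\theta\av{h^2h'^2}=\av{h^2h''\zeta}+O(\cE)$, where $\av{h^2h'^2}=J+O(N)$. Hence $|\theta|\le C(\sqrt{N\cE}+\cE)$. Equation (\ref{zeta}) is damped in both $L^1$ and $L^\infty$, and $|\dot\ell/\ell|$ is much smaller than the damping rate. So $\|\zeta\|_*$ obeys the same bound, and by (\ref{smoothing}) so does $\|\ell\nabla\zeta\|_*$.

Altogether $N\le C(\sqrt{N\cE}+\cE)$. This gives $N\le C\cE$, and then $N\le C\mu$ for small $\beta$.

\medskip\noindent\emph{Step 6: the initial time.} At $t=0$, the formulas (\ref{basic}), (\ref{lap}) and (\ref{average}) need only (\ref{init}). With them, the rule for $\nu$ reads $(1+\theta)^2(J+O(\epsilon))=J+m+O(\epsilon)$. So $\theta=O(\beta)$ and $\omega=O_*(\beta)$. The first equality in (\ref{width}) then gives $\dot\ell/\ell=O(\beta)$. Thus $N(0)\le C\beta$.
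\end{proof}

\section{The final state}

This section deduces Theorem \ref{freeze} from the reduced equations. The masses are treated first, and then the interface.

\subsection{The final masses}

Introduce the variables
$$y=\frac{Z-\half}{z_\alpha},\qquad I=\frac{(4-\pi)A_0}{J_0\beta}\,\ell,\qquad v=\frac{(4-\pi)A_0}{\sigma_0}\int_0^t\ell ,$$
and let $\hat\mu=\sup_{[0,t]}(|y^2-1|+I)$, which is comparable to $\mu/\beta$. By (\ref{mform}), (\ref{ode}) and $s=a/\sigma$, as long as (\ref{range}) holds,
\begin{equation}\label{sir}
\frac{dy}{dv}=-\frac y2+O(\sqrt\beta),\qquad\frac{dI}{dv}=\frac{\sigma_0}{J_0\beta}\,\frac{\dot\ell}\ell=y^2-1+O(\sqrt\beta\,\hat\mu).
\end{equation}
Without the errors, and with $S=y^2$, these are the epidemic equations $S'=-SI$, $I'=SI-I$ in the time $\beta J_0t/\sigma_0$.

\medskip\noindent\emph{Convergence and the final-size relation.} By (\ref{init}), $y(0)^2=S_0+O(\sqrt\beta)$ and $I(0)=I_0(1+O(\beta))$. Integrating (\ref{sir}),
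\begin{equation}\label{solved}
y=y(0)e^{-v/2}+O(\sqrt\beta),\qquad I=I(0)+S_0(1-e^{-v})-v+O(\sqrt\beta\,v).
\end{equation}
Since $I>0$, for small $\beta$ this bounds $v$, $I$ and $|y|$ by constants that do not depend on $L$. If $L$ is chosen large, (\ref{range}) therefore never fails.

So $v$ has a finite limit $v_\infty$. The width $\ell$ is integrable, and it tends to zero because $|\dot\ell|\le\ell$. Since $\|\partial_tP\|_{L^1}+\int h\le C\ell$, the solution converges in $L^1$ to an indicator $1_{\Omega_\infty}$.

Setting $I=0$ in (\ref{solved}) shows that the function $(I_0+S_0(1-e^{-v}))/v$ equals $1+O(\sqrt\beta)$ at $v_\infty$. Its logarithmic derivative is at most $-c$ on bounded intervals. Hence $v_\infty=v_*+O(\sqrt\beta)$, which proves part 3.

\medskip\noindent\emph{The exact interval.} We claim that
\begin{equation}\label{inside}
0<\hat\mu(\infty)\le C\,(1-y_\infty^2).
\end{equation}
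If $|y|\le\half$ at some time, then $|y_\infty|\le\frac34$ and the claim is clear. Otherwise $-C\le d(y^2)/dv\le-\frac18$ throughout. Put $b=y_\infty^2-1$. Since $I$ vanishes at $v_\infty$, we have $I\le Cv_\infty$, and so $\hat\mu(\infty)\le C(|b|+v_\infty)$. Averaging the second equation of (\ref{sir}) over $[0,v_\infty]$,
$$0>-\frac{I(0)}{v_\infty}\ge b+\frac{v_\infty}{16}-C\sqrt\beta\,(|b|+v_\infty).$$
This forces $b<0$ and $v_\infty\le C|b|$, which proves (\ref{inside}).

Thus $|Z_\infty-\half|<z_\alpha$. Moreover, by (\ref{sir}) and (\ref{inside}), there are $c_0>0$ and $t_0$ such that
\begin{equation}\label{decay}
\dot\ell/\ell\le-c_0,\qquad\|P-1_{\Omega_\infty}\|_{L^1}\le C\ell/c_0\qquad\hbox{for }t\ge t_0 .
\end{equation}

For the converse, fix a smooth set of mass $\half$. Its nearby parallel sets are $M$-smooth for some $M$, and their masses $Z_0$ fill a neighborhood of $\half$. Fix $\alpha$ and $\delta>0$, and start from $U_{Z_0}(\bar r/\epsilon)$ for those sets with $S_0\le1-2\delta$.

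As long as $|y^2-S_0|+I\le\delta$, we have $\hat\mu\le3(1-y^2)$. Then (\ref{sir}) gives $\dot\ell/\ell\le-c\beta\delta$, and hence $v\le CI_0/\delta$. For small $\epsilon$ the condition therefore persists, and $Z(t)$ converges uniformly over the family. So $Z_\infty$ is a continuous function of $Z_0$, which tends uniformly to the identity as $\epsilon\to0$. Since $\delta$ is arbitrary, the intermediate value theorem completes part 2.

\subsection{Smoothness of the interface}\label{smooth}

From now on, $t\ge t_0$ and constants may depend on the solution. By Step 2 and (\ref{tang}), the sets $\Gamma_t=\{P=\half\}$ are uniformly Lipschitz normal graphs over $\partial\Omega$, and they move with speed at most $C\ell$. By (\ref{decay}) they converge to a graph $\Gamma=\partial\Omega_\infty$, and $\Gamma_t$ is within Hausdorff distance $C\ell$ of $\Gamma$. The whole core lies within distance $C\ell$ of $\Gamma$.

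The next lemma shows that, near a point of $\Gamma$, all derivatives of $P$ become proportional to $\psi=\ell\Psi$.

\begin{lemma}\label{harris}
There is $\gamma\in(0,1)$ such that, for every smooth field $Y$ and every $x_*\in\Gamma$, some number $c_Y(x_*)$ satisfies
$$|\ell\,YP-c_Y(x_*)\,\psi|\le C\ell^\gamma\left(1+\frac{\operatorname{dist}(x,x_*)}{\ell}\right)\qquad\hbox{for all }x\hbox{ and }t\ge t_0 .$$
The constant $C$ does not depend on $x_*$.
\end{lemma}

\begin{proof}
Take a time step $T_0$, and mark with a plus sign quantities at time $t+T_0$. The positive operator $\cS=(\ell_+/\ell)\,G(t+T_0,t)$ maps $\psi$ to $\psi_+$. By (\ref{prop}),
$$\cS1\le e^{-T_0/2}+C_2\psi_+\le C,$$
with constants independent of $T_0$. Up to factors depending on $T_0$, the kernel of $\cS$ is comparable to the heat kernel at a time of order $\ell^2$, which has two-sided Gaussian bounds. By the triangle inequality,
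$$\cS\operatorname{dist}(\cdot,x_*)\le C\operatorname{dist}(\cdot,x_*)+C_{T_0}\ell .$$
Let $Q=1+b\operatorname{dist}(\cdot,x_*)/\ell$. Since $\ell_+\le e^{-c_0T_0}\ell$, choosing $T_0$ large and then $b>0$ small gives
$$\cS Q\le\half Q_++C_2\psi_+ .$$

The set $O=\{Q_+\le24C_2\psi_+\}$ lies within distance $C\ell$ of $x_*$. So does some ball $\mathcal B$ of radius $c\ell$ contained in the core at time $t$. Put $\Pi u=\int_{\mathcal B}u\big/\int_{\mathcal B}\psi$. For all small $k>0$, the Gaussian lower bound gives
$$\cS u\ge k\,(\Pi u)\,\psi_+\quad\hbox{on }O,\qquad\hbox{for all }u\ge0 .$$
Let $W=\psi+kQ/(2C_2)$, with $k\le\half$ so small that $1\le\Pi W\le2$. Then $\cS W\le(1+\frac k2)\psi_++kQ_+/(4C_2)$. We claim that
\begin{equation}\label{contract}
|u|\le W\quad\Longrightarrow\quad|\cS u-k(\Pi u)\psi_+|\le(1-\tfrac k2)\,W_+ .
\end{equation}
On $O$, positivity bounds the left-hand side by $\cS W-k\psi_+$. Off $O$, it is at most $\cS W+2k\psi_+$, and there $3k\psi_+\le kQ_+/(8C_2)$. In both cases (\ref{contract}) follows.

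By (\ref{comm}), the bounded function $u=\ell\,YP$ satisfies $u_+=\cS u+O(\ell)$. Iterating (\ref{contract}) at the times $t_n=t_0+nT_0$ gives $|u-\lambda_n\psi|\le\delta_nW$, where
$$\delta_{n+1}=(1-\tfrac k2)\delta_n+C\ell(t_n),\qquad|\lambda_{n+1}-\lambda_n|\le\delta_n .$$
Thus $\delta_n$ decays exponentially and $\lambda_n$ converges. Since $\dot\ell/\ell\ge-1$, the decay is at least as fast as some power $\ell^\gamma$. The Gaussian upper bound covers the intermediate times.
\end{proof}

Apply the lemma to the fields $E_i$. Within distance $C\ell$ of $x_*$ there are points of the core, where $\psi$ and $\ell|\nabla P|$ are bounded above and below. So the vector $\sum_ic_{E_i}(x_*)E_i(x_*)$ has length bounded above and below. Let $n(x_*)$ be its direction.

At points of $\Gamma_t$ within distance $C\ell$ of $x_*$, the unit normal is then $n(x_*)+O(\ell^\gamma)$. Given two nearby points of $\Gamma$, use this for both, at the time when $\ell$ equals their distance. It shows that $n$ is $\gamma$-H\"older. The normals of the graphs $\Gamma_t$ converge uniformly to $n$, so $\Gamma$ is of class $C^{1,\gamma}$.

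\subsection{No area is lost}

It remains to show that the limit is regular. First, $\nabla P\to0$ pointwise off $\Gamma$. Indeed, a compact set disjoint from $\Gamma$ eventually misses the core, and the argument for (\ref{bulk}) gives $\nu|\nabla^2P|\le C\ell$ on it. For $Y$ supported there, the source in (\ref{comm}) is $O(\ell)$ and $f'\le-\half$, so $YP\to0$.

Next, (\ref{Psi}) and (\ref{tang}) give $|\nabla P|\le C_3\,\xi P+C$. By dominated convergence, $\int(|\nabla P|-C_3\,\xi P)_+\to0$.

Fix a large $\Lambda$. Let $\chi_\Lambda$ be a cutoff that vanishes within distance $\Lambda\ell$ of $\Gamma$, equals one beyond $2\Lambda\ell$, and has gradient at most $C/(\Lambda\ell)$. By (\ref{decay}),
$$\int\chi_\Lambda|\nabla P|\le-C_3\int(P-1_{\Omega_\infty})\dv(\chi_\Lambda\xi)+o(1)\le\frac C\Lambda+o(1).$$
Extend $n$ to a continuous field on $X$ with $|n|\le1$. The points within distance $2\Lambda\ell$ of $\Gamma$ have volume $O(\ell)$, and there Lemma \ref{harris} gives $|\nabla P|-n\cdot\nabla P=o(1/\ell)$. Letting $t\to\infty$ and then $\Lambda\to\infty$,
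$$\lim_{t\to\infty}\int|\nabla P|=\lim_{t\to\infty}\int n\cdot\nabla P=\Per(\Omega_\infty).$$
This completes the proof of Theorem \ref{freeze}. \qed

\section{Summary}

This article shows that, in the continuum limit of dynamical clustering, the parameter $\alpha$ limits how unequal the classes can be. By (\ref{key}), an interface sharpens only while it moves slowly, and it moves slowly only between classes of similar mass. For regular rigid limits this gives a bound that holds for any number of classes and does not depend on the data. For two classes, $\alpha$ near one and thin, nearly balanced initial layers, the rigid limit exists and has a $C^{1,\gamma}$ boundary, and the attainable masses are exactly those with $|Z-\half|<z_\alpha$.

The restriction belongs to the continuum. On a finite sample, near a rigid assignment $P^*$ with no empty class, one has $R=P^*-P+O(|P-P^*|^2)$. Hence $\frac d{dt}\|P-P^*\|\le-(1-\alpha-o(1))\|P-P^*\|$, and every such assignment is locally attracting, whatever its masses.

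Some questions remain open. Theorem \ref{balance} does not assert that a given solution converges. Outside the settings of Corollary \ref{circle} and Theorem \ref{freeze}, we have not shown that rigid limits are regular for generic data. The threshold $\alpha_0$ of Theorem \ref{freeze} is not explicit. Finally, that theorem does not cover larger initial widths or imbalances, for which curvature should move the interface over distances of order one.

\end{document}
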